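\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\def\eop{\hfill $\Box$ \medskip}
\newcommand\td{\overset{d}{\longrightarrow}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Var{\operatorname{Var}}
\newcommand\R{\mathbb{R}}
\newcommand\cL{\mathcal{L}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\bA{\mathbf{A}}
\newcommand\bM{\mathbf{M}}
\newcommand\bK{\mathbf{K}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\bI{\mathbf{I}}
\newcommand\hS{\hat\Sigma}

\begin{document}

\noindent{\bf\Large Limiting Distributions of the Likelihood Ratio Test Statistics for Arbitrary Linear Hypotheses on a Normal Concentration Matrix}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Hu and Qi showed that the likelihood ratio test (LRT) statistic for the independence of sub-vectors of a $p$-variate normal vector is asymptotically normal exactly when $p\to\infty$ and $n-q_{\max}\to\infty$, where $n$ is the sample size and $q_{\max}$ is the largest block size. We extend the central limit theorem to every hypothesis that imposes $f$ homogeneous linear restrictions on $\Sigma^{-1}$. This includes all Gaussian graphical models, decomposable or not. When the statistic is standardized by its conditional mean and variance given the maximum likelihood estimator, its Kolmogorov distance from the standard normal law is at most $C/\sqrt{\min(f,n-p)}$. The constant is universal and the order is optimal. For graphical models, asymptotic normality needs only $f\to\infty$ and $n-q_{\max}\to\infty$, where $q_{\max}$ is now the size of the largest prime component. For decomposable graphs these two conditions are also necessary, and we find the exact order of the error for all $n>p$. The chi-square approximation to the adjusted LRT statistic is extended to the same models.

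\section{Introduction}\label{intro}

For a regular hypothesis with $f$ restrictions on a fixed number of parameters, the likelihood ratio test (LRT) statistic is approximately chi-square with $f$ degrees of freedom. This approximation can break down when the dimension $p$ grows with the sample size $n$, and for several classical hypotheses on a normal population it has been replaced by a central limit theorem.

One of the best understood cases is the independence of $k$ sub-vectors. Central limit theorems were proved by Jiang and Yang~\cite{JY} and Jiang and Qi~\cite{JQ} for fixed $k$, and by Qi et al.~\cite{QWZ} and Dette and D\"ornemann~\cite{DD} for growing $k$. Hu and Qi~\cite{HQ} obtained the necessary and sufficient conditions $p\to\infty$ and $n-q_{\max}\to\infty$, where $q_{\max}$ is the length of the longest sub-vector. D\"ornemann~\cite{Dor} considered non-normal data. When all sub-vectors have length one, Heiny et al.~\cite{HJP} gave a Berry--Esseen bound, and Zhao~\cite{Zhao1,Zhao2} recently treated arbitrary alternatives and found the exact asymptotic error under the null hypothesis.

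Independence of sub-vectors says that the concentration matrix $\Sigma^{-1}$ belongs to a particular linear space. General hypotheses of this form go back to Anderson~\cite{And}. They include every pattern of pairwise conditional independence (Dempster~\cite{Dem}) and graphical models with symmetries (H{\o}jsgaard and Lauritzen~\cite{HL}). The null results above for normal data rest on an exact product of gamma functions or of beta variables. Such products exist for decomposable graphs and for some other nested pairs of models; see Lauritzen~\cite[Proposition 5.14]{Lau} and Eriksen~\cite{Eri}. In general, however, the LRT statistic has no closed form and its null distribution can depend on unknown parameters. Conditioning on the sufficient statistic removes these parameters. It has been used for directional tests by Davison et al.~\cite{DFRS} and Di Caterina et al.~\cite{DRS}, and for Monte Carlo tests by Lin et al.~\cite{Lin}. We know of no limit theorem for the LRT statistic of a general graph when $p$ is comparable to $n$.

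In this paper we prove such a theorem for all linear hypotheses on $\Sigma^{-1}$, with a finite-sample error bound. No condition is placed on sparsity, on the eigenvalues of $\Sigma$, or on the ratio $p/n\in(0,1)$. For independence of sub-vectors the conditioning has no effect, and we obtain the criterion of~\cite{HQ} together with the exact order of the error for every choice of block sizes.

In place of a product formula we use the self-concordance of the log determinant, in the sense of Nesterov and Nemirovskii~\cite{NN}. Adding an independent gamma variable turns the LRT statistic into one coordinate of a random vector whose negative log density is self-concordant. A martingale argument shows that this coordinate is nearly normal. The gamma variable is then removed one exponential summand at a time.

Section~\ref{main} states the results and Section~\ref{ex} works out three examples. The lemmas are collected in Section~\ref{lemma}, and the theorems are proved in Section~\ref{proof}.

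\section{Main results}\label{main}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\bM>0$ if $\bM$ is positive definite.

Give the symmetric $p\times p$ matrices the inner product $\tr(\bK\bM)$. Let $\cL$ be a linear subspace that contains a positive definite matrix and has codimension $f\ge1$. We test
\begin{equation}\label{H0}
H_0:\ \Sigma^{-1}\in\cL\qquad\text{vs}\qquad H_1:\ \Sigma^{-1}\notin\cL
\end{equation}
from independent observations $\mathbf x_1,\dots,\mathbf x_n$ with distribution $N_p(\mu,\Sigma)$, where $\Sigma>0$ and $p<n$. All of $p$, $\cL$, $\mu$ and $\Sigma$ may depend on $n$.

Put $\bA=\sum_{i=1}^n(\mathbf x_i-\bar{\mathbf x})(\mathbf x_i-\bar{\mathbf x})'$. The maximum likelihood estimator under $H_0$ is the unique matrix $\hS>0$ with $\hS^{-1}\in\cL$ and $\bA-n\hS\in\cL^\perp$. In particular $\tr(\hS^{-1}\bA)=np$, so the likelihood ratio is
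\[
\Lambda_n=W_n^{n/2},\qquad W_n=|\bA|/|n\hS|.
\]
The estimator is a one-to-one function of the projection of $\bA$ on $\cL$. Given $\hS$, the matrix $\bA$ lies in the $f$-dimensional convex set
\[
\cF=\{\bM>0:\ \bM-n\hS\in\cL^\perp\}.
\]
This set is bounded because $\cL$ contains a positive definite matrix, and $n\hS$ maximizes the determinant over it. By the Wishart density, the conditional density of $\bA$ on $\cF$ is proportional to
\begin{equation}\label{cond}
|\bM|^{\alpha}\exp\big(-\tfrac12\tr(\Sigma^{-1}\bM)\big),\qquad \alpha=\frac{n-p-2}{2}.
\end{equation}
Define
\[
\hat\mu_n=E(-2\log\Lambda_n\mid\hS),\qquad \hat\sigma_n^2=\Var(-2\log\Lambda_n\mid\hS),\qquad
T_n=\frac{-2\log\Lambda_n-\hat\mu_n}{\hat\sigma_n}.
\]
Under $H_0$ the exponential factor in \eqref{cond} is constant on $\cF$, so $\hat\mu_n$ and $\hat\sigma_n$ involve no unknown parameter. We measure the error of the normal approximation by
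\[
\delta_n=\operatorname*{ess\,sup}\ \sup_x\big|P(T_n\le x\mid\hS)-\Phi(x)\big|.
\]
Taking expectations shows that $\delta_n$ also bounds $\sup_x|P(T_n\le x)-\Phi(x)|$.

\begin{theorem}\label{thm1}
There is a universal constant $C$ such that, for all $n>p$, all $\cL$ and all $\Sigma>0$,
\begin{equation}\label{BE}
\delta_n\le\frac{C}{\sqrt{\min(f,\,n-p)}}.
\end{equation}
\end{theorem}

\noindent\textbf{Remark 1.} For every pair of values of $f$ and $n-p$, the order in \eqref{BE} is attained under $H_0$ by a graphical model; see Section~\ref{ex2}. The theorem also covers $H_1$, where $\hat\mu_n$ and $\hat\sigma_n$ are computed under the true $\Sigma$.

\medskip

To allow $n-p$ to stay bounded we need the analogue of $q_{\max}$. The graphical model of a graph $\cG$ on $\{1,\dots,p\}$ is the space $\cL$ of symmetric matrices whose $(i,j)$ entry vanishes whenever $i\ne j$ are not adjacent. Here $f$ is the number of missing edges. Let $I_1,\dots,I_k$ be sets with union $\{1,\dots,p\}$, and put $H_i=I_1\cup\dots\cup I_i$, $S_1=\emptyset$ and $S_i=I_i\cap H_{i-1}$. We call $I_1,\dots,I_k$ a \emph{decomposition} of $\cG$ if
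\begin{enumerate}
\item[(a)] every edge lies within some $I_i$;
\item[(b)] for $i\ge2$, the set $S_i$ is complete in $\cG$, is contained in one of $I_1,\dots,I_{i-1}$, and is a proper subset of both $I_i$ and $H_{i-1}$.
\end{enumerate}
Set $q_i=\#I_i$, $s_i=\#S_i$ and $q_{\max}=\max_iq_i$. Any decomposition may be used, for instance the one into maximal prime subgraphs. A graph is \emph{decomposable} when its maximal cliques, suitably ordered, form a decomposition. If $\cL$ is not a graphical model, we set $q_{\max}=p$.

\begin{theorem}\label{thm2}
Assume that $H_0$ holds and $n-q_{\max}\to\infty$. If $f\to\infty$, then $\delta_n\to0$. If $f$ is fixed, then $T_n\td(\chi_f^2-f)/\sqrt{2f}$. Moreover, $T_n\td N(0,1)$ if and only if $f\to\infty$.
\end{theorem}

For a graph with a decomposition, define
\begin{equation}\label{dj}
d_j=p-j-\sum_{i=1}^k\big((q_i-j)_+-(s_i-j)_+\big),\qquad 1\le j<p,
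\end{equation}
and, when $k\ge2$,
\begin{equation}\label{gamma}
\beta_t=\sum_{j=1}^{p-1}\frac{d_j}{(n-j-1)^t},\qquad \gamma_n=\frac{\beta_3}{\beta_2^{3/2}}.
\end{equation}

\begin{theorem}\label{thm3}
Let $\cG$ be decomposable, let $I_1,\dots,I_k$ be its maximal cliques, and assume $H_0$. Then $\hat\mu_n$ and $\hat\sigma_n$ are non-random, and $\delta_n\asymp\gamma_n$ for all $n>p$. The convergence
\begin{equation}\label{clt}
\frac{-2\log\Lambda_n-a_n}{b_n}\td N(0,1)
\end{equation}
holds for some constants $a_n$ and $b_n>0$ if and only if $f\to\infty$ and $n-q_{\max}\to\infty$.
\end{theorem}

The adjusted statistic of Qi et al.~\cite{QWZ} matches the first two moments of $\chi^2_f$. Its counterpart here is $Z_n=f+\sqrt{2f}\,T_n$, and it requires no condition on $f$.

\begin{theorem}\label{thm4}
Assume that $H_0$ in \eqref{H0} holds and $n-q_{\max}\to\infty$. Then
\[
\operatorname*{ess\,sup}\ \sup_x\big|P(Z_n\le x\mid\hS)-P(\chi_f^2\le x)\big|\to0.
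\]
\end{theorem}

\noindent\textbf{Remark 2.} Independence of $k$ sub-vectors is the graphical model of $k$ disjoint cliques. There $p-1\le f\le p^2/2$, so $f\to\infty$ is the same as $p\to\infty$. For this graph, Theorems~\ref{thm2}--\ref{thm4} give Theorems 2.1, 2.3 and 2.4 of Hu and Qi~\cite{HQ}, with the exact variance in place of their asymptotically equivalent expression.

\medskip

\noindent\textbf{Remark 3.} For decomposable graphs, Lemma~\ref{split} expresses $\hat\mu_n$ and $\hat\sigma_n^2$ as finite sums of digamma and trigamma values. In general they are moments under the density proportional to $|\bM|^\alpha$ on $\cF$, which is log-concave when $n-p\ge2$, and they have to be computed numerically. For non-decomposable models we do not claim that they can be replaced by constants, or that $n-q_{\max}\to\infty$ is necessary.

\section{Examples}\label{ex}

We assume $H_0$ in this section and write $v=n-p$.

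\subsection{Independence of sub-vectors}\label{ex1}

Let $r=p-q_{\max}$. For all $n>p$ and all block sizes,
\begin{equation}\label{blockrate}
\delta_n\asymp\sqrt{\frac np}\ \frac{r}{v(v+r)\log^{3/2}(1+r/v)}.
\end{equation}
Indeed, all $s_i$ are zero, so the right-hand side of \eqref{dj} is concave in $j\in[0,p]$, vanishes at $0$, and equals $p-j$ on $[q_{\max},p]$. Hence $d_{p-i}\ge\min(i,r)/2$ for $i\le p/2$, while $d_{p-i}\le\min(i,r)$ for all $i$. Since $\min(i,r)/(v+i)^t$ changes by a bounded factor when $i$ is halved,
\[
\beta_t\asymp\sum_{i=1}^p\frac{\min(i,r)}{(v+i)^t},\qquad t=2,3.
\]
The sum has order $pr/v^t$ if $v\ge p$, and order $r/v^{t-1}$ if $r\le v\le p$. If $v\le r$, it has order $\log(1+r/v)$ for $t=2$ and $1/v$ for $t=3$. In all cases
\[
\beta_2\asymp\frac pn\log\Big(1+\frac rv\Big),\qquad \beta_3\asymp\frac pn\,\frac{r}{v(v+r)},
\]
and Theorem~\ref{thm3} gives \eqref{blockrate}. An estimate of the first kind appears in~\cite{HQ}. When all $q_i=1$, \eqref{blockrate} agrees with Zhao~\cite{Zhao2}, who also determines the asymptotic constant in that case.

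\subsection{Optimality of Theorem~\ref{thm1}}\label{ex2}

Given $f,v\ge1$, take $p>f$ and $n=p+v$, and delete $f$ edges at one vertex of the complete graph. The result is decomposable, with $q_1=p-1$, $q_2=p-f$ and $s_2=p-f-1$. Thus $d_j=1$ for $p-f\le j<p$, and $d_j=0$ otherwise. It follows that
\[
\beta_t=\sum_{l=0}^{f-1}\frac1{(v+l)^t}\asymp\frac{\min(f,v)}{v^t},\quad t=2,3,\qquad\text{and}\qquad \delta_n\asymp\frac1{\sqrt{\min(f,v)}}.
\]

\subsection{Non-decomposable models}

A cycle on $p\ge4$ vertices has only the trivial decomposition, and $f=p(p-3)/2$. Theorem~\ref{thm1} gives $\delta_n\le C(p^{-1}+v^{-1/2})$, however close $\Sigma$ is to being singular. The same bound holds for every graph that lacks at least a quarter of the possible edges, and it remains true when equalities are imposed among the free entries of $\Sigma^{-1}$.

\section{Some lemmas}\label{lemma}

We use three standard facts. A log-concave density is bounded. Marginals and convolutions of log-concave densities are log-concave (Pr\'ekopa~\cite{Pre}). A real random variable $Y$ with a log-concave density satisfies (Borell~\cite{Bor74})
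\begin{equation}\label{borell}
E(Y-z)^4\le C\big(E(Y-z)^2\big)^2,\qquad z\in\R.
\end{equation}

Let $U$ be a $C^3$ function with positive definite Hessian on an open convex set $\Omega\subset\R^d$. Suppose that $U\to\infty$ at every boundary point of $\Omega$, and set $U=\infty$ off $\Omega$. We call $U$ \emph{$\varepsilon$-self-concordant} if $|U'''|\le2\varepsilon(U'')^{3/2}$ along every line. Put $\omega(t)=t-\log(1+t)$. For $z\in\Omega$, $h\in\R^d$ and $\rho^2=\langle\nabla^2U(z)h,h\rangle$, we then have
\begin{gather}
\varepsilon^{-2}\omega(\varepsilon\rho)\le U(z+h)-U(z)-\langle\nabla U(z),h\rangle\le\varepsilon^{-2}\omega(-\varepsilon\rho),\label{sc1}\\
\langle\nabla U(z+h)-\nabla U(z),h\rangle\ge\rho^2/(1+\varepsilon\rho).\label{sc2}
\end{gather}
The upper bound in \eqref{sc1} requires $\varepsilon\rho<1$, and \eqref{sc2} requires $z+h\in\Omega$. See Theorems 4.1.5, 4.1.7 and 4.1.8 in Nesterov~\cite{Nes}, applied to $\varepsilon^2U$.

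The function $-a\log|\bM|$, $a>0$, is $a^{-1/2}$-self-concordant on the positive definite part of any affine space of symmetric matrices. Indeed, its second and third derivatives in direction $\mathbf H$ are $a\sum\lambda_i^2$ and $-2a\sum\lambda_i^3$, where the $\lambda_i$ are the eigenvalues of $\bM^{-1}\mathbf H$.

For a log-concave function $u$ that is differentiable where it is positive, and for $z$ with $u(z)>0$, define
\[
b^u_z(h)=\frac{u(z+h)}{u(z)}\exp\big(-\langle\nabla\log u(z),h\rangle\big)\in[0,1].
\]
We say that $u$ has \emph{property $S(\eta)$} if, for all such $z$ and all $h$,
\begin{equation}\label{S}
|b^u_z(h)-b^u_z(-h)|\le\eta\big(b^u_z(h/2)+b^u_z(-h/2)\big).
\end{equation}
In words, each exponential tilt of $u$ is nearly symmetric about its mode. The property is unaffected by invertible affine changes of variable and by multiplying $u$ by a positive constant.

\begin{lemma}\label{sym}
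If $U$ is $\varepsilon$-self-concordant, then $u=e^{-U}$ has property $S(4\varepsilon)$.
\end{lemma}

\noindent\textit{Proof.} Write $b=b^u_z$ and let $\rho$ be as above. For $0\le t\le1/2$ we have $\omega(t)\ge t^2/3$, $\omega(-t)-\omega(t)\le t^3$ and $\omega(-t/2)\le t^2/6$. If $\varepsilon\rho\le1/2$, then \eqref{sc1} gives
\[
|b(h)-b(-h)|\le\varepsilon\rho^3e^{-\rho^2/3}\le8\varepsilon e^{-\rho^2/6}\le4\varepsilon\big(b(h/2)+b(-h/2)\big).
\]
If $\varepsilon\rho>1/2$, then log-concavity and \eqref{sc1} give
\[
b(\pm h)\le b(\pm h/2)^2\le e^{-1/(48\varepsilon^2)}\,b(\pm h/2)\le4\varepsilon\,b(\pm h/2),
\]
and \eqref{S} follows again. \eop

The next proof was suggested by Borell's stochastic approach to the Pr\'ekopa--Leindler inequality~\cite{Bor00} and its extension by Cordero-Erausquin and Maurey~\cite{CM}.

\begin{lemma}\label{heat}
Let $(X,Y)\in\R^{d-1}\times\R$ have density $u=e^{-U}$, where $U$ is $\varepsilon$-self-concordant. Let $N$ be an independent standard normal variable. Then the density of $Y+N$ is smooth, positive and log-concave, and it has property $S(4\varepsilon)$.
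\end{lemma}

\noindent\textit{Proof.} For $0\le t<1$, let $u_t$ be the convolution of $u$ with $N_d(0,(1-t)\bI)$, and put $V_t=-\log u_t$. Then $u_t$ is smooth, positive and log-concave, and $u_t\le\sup u<\infty$. From $(\partial_t+\frac12\Delta)u_t=0$ we get
\begin{equation}\label{pde}
(\partial_t+\tfrac12\Delta)\nabla V_t=\nabla^2V_t\,\nabla V_t.
\end{equation}
Fix $z,h\in\R^d$ and let $B_t$ be a Brownian motion started at $z$. Define $h_t$ and $Q_t$ pathwise by
\[
\dot h_t=-\nabla^2V_t(B_t)\,h_t,\qquad h_0=h,\qquad Q_t=\int_0^t|\dot h_s|^2ds.
\]
By It\^o's formula and \eqref{pde},
\[
d\langle\nabla V_t(B_t),h_t\rangle=\langle\nabla^2V_t\,h_t,dB_t\rangle+\langle\nabla^2V_t\,h_t+\dot h_t,\nabla V_t\rangle dt=-\langle\dot h_t,dB_t\rangle.
\]
For real $\lambda$, set $\mathcal E_t=\exp\big(\lambda\langle\nabla V_t(B_t),h_t\rangle-\lambda^2Q_t/2\big)$. Then
\[
d\mathcal E_t=-\lambda\mathcal E_t\langle\dot h_t,dB_t\rangle,\qquad
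d\,u_t(B_t+\lambda h_t)=\langle\nabla u_t(B_t+\lambda h_t),\,dB_t+\lambda\dot h_t\,dt\rangle.
\]
In the product of these two processes, the cross-variation cancels the drift. Hence
\[
M_t^\lambda:=u_t(B_t+\lambda h_t)\,\mathcal E_t=u_t(B_t)\,b^{u_t}_{B_t}(\lambda h_t)\,e^{-\lambda^2Q_t/2}
\]
is a local martingale on $[0,1)$. It is a bounded martingale, because $0\le M_t^\lambda\le u_t(B_t)$.

Now let $t\uparrow1$. The function $u$ is bounded and continuous on $\R^d$ and is $C^3$ on $\Omega$. So $u_t\to u$ locally uniformly on $\R^d$, and the first two derivatives converge locally uniformly on $\Omega$. If $B_1\notin\Omega$, then $u_t(B_t)\to0$ and the limit $M_1^\lambda$ is zero. If $B_1\in\Omega$, then $\nabla^2V_t(B_t)$ is bounded on $[0,1)$. In that case $h_t$ and $Q_t$ have finite limits, and
\[
M_1^\lambda=u(B_1)\,b^u_{B_1}(\lambda h_1)\,e^{-\lambda^2Q_1/2}.
\]
By Lemma~\ref{sym} and $e^{-Q_1/2}\le e^{-Q_1/8}$, in both cases
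\[
|M_1^{1}-M_1^{-1}|\le4\varepsilon\big(M_1^{1/2}+M_1^{-1/2}\big),
\]
where the superscripts are values of $\lambda$. Since $EM_1^\lambda=u_0(z)b^{u_0}_z(\lambda h)$, taking expectations shows that $u_0$ has property $S(4\varepsilon)$.

Self-concordance is invariant under invertible linear maps. Therefore the convolution of $u$ with any nondegenerate centered normal law has property $S(4\varepsilon)$. Take the covariance matrix $\operatorname{diag}(R,\dots,R,1)$ and restrict the convolution to the last coordinate axis. Up to a constant factor, the restriction is
\[
w_R(y)=E\big(e^{-|X|^2/(2R)}\phi(y-Y)\big).
\]
As $R\to\infty$, $w_R$ and $w_R'$ converge pointwise to $w$ and $w'$, where $w(y)=E\phi(y-Y)$ is the smooth, positive, log-concave density of $Y+N$. Thus \eqref{S} passes to $w$. \eop

Bubeck and Eldan~\cite{BE} showed that the cumulant generating function of a log-concave law is self-concordant. The first step below is that property $S(\eta)$ makes the constant small.

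\begin{lemma}\label{oned}
There is a universal $\eta_0>0$ for which the following holds. Let $w$ be a smooth positive log-concave density on $\R$ with mean $0$, variance $1$ and property $S(\eta)$, where $0<\eta\le\eta_0$. Then $g=w-\phi$ satisfies
\[
\int|g|\le C\eta,\qquad |g(x)-g(y)|\le C\big(\eta|x-y|+\eta^4\big),\quad x,y\in\R.
\]
\end{lemma}

\noindent\textit{Proof.} Let $V=-\log w$ and $K(\theta)=\log\int e^{\theta x}w(x)dx$. By convexity, $K$ is finite exactly on $\Theta=(V'(-\infty),V'(\infty))$, and it tends to infinity at any finite endpoint of $\Theta$. Let $\theta\in\Theta$, and let $z$ be any point with $V'(z)=\theta$. Let $Y$ have density $w_\theta(x)=e^{\theta x-K(\theta)}w(x)$, and put $m_j=E(Y-z)^j$. Since $w_\theta(z+h)=w_\theta(z)b^w_z(h)$, \eqref{S} gives for odd $j$
\[
|m_j|\le\int_0^\infty h^j\,|w_\theta(z+h)-w_\theta(z-h)|\,dh\le2^{j+1}\eta\,E|Y-z|^j.
\]
Hence $|m_1|\le4\eta\sqrt{m_2}$ and, by \eqref{borell}, $|m_3|\le C\eta m_2^{3/2}$. We have $K'=z+m_1$, $K''=m_2-m_1^2\ge m_2/2$ and $K'''=m_3-3m_1m_2+2m_1^3$. Therefore
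\begin{equation}\label{K}
|K'(\theta)-z|\le C\eta\sqrt{K''(\theta)},\qquad \Big|\frac{d}{d\theta}K''(\theta)^{-1/2}\Big|\le C\eta.
\end{equation}
Since $K''(0)=1$, the second bound gives $|K''(\theta)-1|\le C\eta|\theta|$ for $\theta\in\Theta$ with $|\theta|\le c/\eta$. So $K$ is bounded on that set, which forces $[-c/\eta,c/\eta]\subset\Theta$. Using $K'(0)=0$ and the first bound in \eqref{K}, we get
\begin{equation}\label{score}
|V'(z)-z|\le C\eta\big(1+V'(z)^2\big)\qquad\text{whenever }|V'(z)|\le c/\eta.
\end{equation}

Let $L=\eta^{-1/3}$. Choose $\eta_0$ so small that $L\ge2$, $2L\le c/\eta$, and the right-hand side of \eqref{score} is at most $1$ when $|V'(z)|\le2L$. Then $V'$ takes the values $\pm2L$ at points within distance $1$ of $\pm2L$. By monotonicity, $|V'|\le2L$ on $[-L,L]$. On this interval \eqref{score} gives first $|V'(x)-x|\le1$ and then
\begin{equation}\label{score2}
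|V'(x)-x|\le C\eta(1+x^2).
\end{equation}
Integrating, and using $\eta L^3=1$, we obtain with $a=w(0)/\phi(0)$
\[
w(x)\asymp a\phi(x),\qquad |w(x)-a\phi(x)|\le C\eta(1+|x|^3)\,a\phi(x),\qquad |x|\le L.
\]
In particular $a\le C$. Since $V'(L)\ge1$ and $V'(-L)\le-1$,
\[
w(x)+\phi(x)\le Ce^{-L^2/2}e^{-(|x|-L)}\le C\eta^4e^{-(|x|-L)},\qquad |x|\ge L.
\]
Both densities integrate to one, so $|a-1|\le C\eta$ and $\int|g|\le C\eta$. On $[-L,L]$ we have $|g'|\le|V'-x|\,w+|x||g|\le C\eta$, and for $|x|\ge L$ we have $|g|\le C\eta^4$. This proves the second assertion. \eop

The next two lemmas share the following setting. Let $\cF$ be the nonempty set of positive definite matrices in an affine space of symmetric matrices of dimension $f\ge1$. Let $\bK>0$ and $\alpha\ge8$. Let $\bM$ have density proportional to $e^{-U_0}$ on $\cF$, and define $X$, by
\begin{equation}\label{setting}
U_0(\bM)=-\alpha\log|\bM|+\tr(\bK\bM),\qquad X=X(\bM)=-\frac\alpha2\log|\bM|.
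\end{equation}
Upper bounds on the fluctuations of a log density are known for all log-concave laws (Bobkov and Madiman~\cite{BM}). Here we need a lower bound.

\begin{lemma}\label{variance}
We have $\Var X\ge\min(\alpha,f)/72$.
\end{lemma}

\noindent\textit{Proof.} Let $\bM^*$ be an independent copy of $\bM$. Put $\mathbf H=\bM-\bM^*$, $\rho^2=\tr\big((\bM^{-1}\mathbf H)^2\big)$ and $J=\langle\nabla U_0(\bM),\mathbf H\rangle$, where gradients are taken within the affine space. Integration by parts in $\bM$ gives
\[
E\big(g\,(J-f)\big)=E\langle\nabla_{\bM}\,g,\mathbf H\rangle\qquad\text{for }g=1,\ J,\ 2X.
\]
There are no boundary terms. Since $\alpha\ge8$, the field $g\mathbf He^{-U_0}$, extended by zero, is $C^1$ and decays exponentially together with its derivatives. All moments used here are finite for the same reason. With $Q=\alpha E\rho^2$, the three identities read
\[
EJ=f,\qquad \Var J=f+Q,\qquad \operatorname{Cov}(2X,J)=EJ-E\tr(\bK\mathbf H)=f.
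\]
Let $J^*$ be $J$ with $\bM$ and $\bM^*$ interchanged, and let $a=(J+J^*)/\alpha$. Applying \eqref{sc2} to $-\log|\cdot|$ gives $a\ge\rho^2/(1+\rho)$, and hence $\rho^2\le2a+a^2$. Therefore
\[
Q\le4f+\frac{4EJ^2}{\alpha}=4f+\frac{4(f^2+f+Q)}{\alpha}.
\]
As $\alpha\ge8$, this yields $Q\le9f+8f^2/\alpha$, so $\Var J\le18f^2/\min(\alpha,f)$. The lemma follows from $f^2\le4\Var X\Var J$. \eop

For a random variable $Y$ with finite positive variance, write
\[
\widetilde Y=\frac{Y-EY}{\sqrt{\Var Y}},\qquad \delta(Y)=\sup_x|P(\widetilde Y\le x)-\Phi(x)|.
\]
The function $U_j$ in the next proof is an epigraph barrier of the kind used in~\cite{NN}.

\begin{lemma}\label{key}
We have $E\widetilde X^4\le C$ and $\delta(X)\le C/\sqrt{\min(\alpha,f)}$.
\end{lemma}

\noindent\textit{Proof.} Let $m=\lfloor\min(\alpha/2,f)\rfloor$ and $\sigma^2=\Var X$. Then $m\ge1$, $m\asymp\min(\alpha,f)$, and $\sigma^2\ge m/72$ by Lemma~\ref{variance}. Let $E_0,E_1,\dots$ be standard exponential variables and $N$ a standard normal variable, all independent of each other and of $\bM$.

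For $1\le j\le m$, put $Y_j=X+E_0+\dots+E_j$. The density of $(\bM,Y_j)$ is proportional to $e^{-U_j}$, where
\[
U_j(\bM,y)=X(\bM)-j\log\big(y-X(\bM)\big)+y+\tr(\bK\bM)
\]
on the convex set $\{\bM\in\cF,\ y>X(\bM)\}$. This function tends to infinity at the boundary. Consider it along a line, and write $t=y-X$ and
\[
a_1=\sqrt j\,|t'|/t,\qquad a_2=\sqrt{jX''/t},\qquad a_3=\sqrt{X''}.
\]
Then $U_j''=a_1^2+a_2^2+a_3^2>0$. Since $j\le\alpha/2$, we have $|X'''|\le2a_3^3/\sqrt j$, and so
\[
|U_j'''|=\Big|-\frac{2j(t')^3}{t^3}-\frac{3jt'X''}{t^2}+\frac{jX'''}{t}+X'''\Big|
\le\frac{2a_1^3+3a_1a_2^2+2a_2^2a_3+2a_3^3}{\sqrt j}\le\frac{5(U_j'')^{3/2}}{\sqrt j}.
\]
Thus $U_j$ is $(3/\sqrt j)$-self-concordant. In particular $Y_1$ has a log-concave density. By Jensen's inequality and \eqref{borell},
\[
E(X-EX)^4\le E(Y_1-EY_1)^4\le C(\sigma^2+2)^2\le C\sigma^4,
\]
which is the first assertion.

Fix a universal integer $j_0$ with $12/\sqrt{j_0}\le\eta_0$. The second assertion is trivial if $m\le j_0$, so assume $m>j_0$. Put $\sigma_j^2=\sigma^2+j+2$ and
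\[
G_j(x)=P(Y_j-EY_j+N\le x)-\Phi(x/\sigma_j).
\]
For $j_0\le j\le m$, Lemmas~\ref{heat} and~\ref{oned} with $\eta=12/\sqrt j$ give
\begin{equation}\label{Gj}
\|G_j\|_\infty\le\frac C{\sqrt j},\qquad |G_j'(x)-G_j'(y)|\le C\Big(\frac{|x-y|}{\sqrt j\,\sigma^2}+\frac1{j^2\sigma}\Big).
\end{equation}

We now remove the exponential variables by Lindeberg's method. With $\zeta=E_{j+1}-1$,
\[
G_{j+1}(x)=EG_j(x-\zeta)+E\Phi\Big(\frac{x-\zeta}{\sigma_j}\Big)-E\Phi\Big(\frac{x-N}{\sigma_j}\Big).
\]
The variables $\zeta$ and $N$ have the same first two moments, so the last two terms differ by at most $C\sigma^{-3}$. For the first term we use $E\zeta=0$ and the second bound in \eqref{Gj}. This gives
\[
\|G_{j+1}-G_j\|_\infty\le C\Big(\frac1{\sqrt j\,\sigma^2}+\frac1{j^2\sigma}+\frac1{\sigma^3}\Big).
\]
Summing over $j_0\le j<m$ and applying the first bound in \eqref{Gj} at $j=m$, we get
\begin{equation}\label{Gj0}
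\|G_{j_0}\|_\infty\le C\Big(\frac1{\sqrt m}+\frac{\sqrt m}{\sigma^2}+\frac1\sigma+\frac m{\sigma^3}\Big)\le\frac C{\sqrt m}.
\end{equation}

It remains to remove $R=N+\sum_{i=0}^{j_0}(E_i-1)$, whose law is fixed. Let $\bar X=X-EX$ and choose a universal $a$ with $P(|R|\le a)\ge1/2$. By independence and \eqref{Gj0},
\[
P(x\le\bar X\le x+1)\le2P(x-a\le\bar X+R\le x+1+a)\le C/\sqrt m
\]
for all $x$. Conditioning on $R$ now gives
\[
|P(\bar X\le x)-P(\bar X+R\le x)|\le C\,E(|R|+1)/\sqrt m.
\]
Since $|\Phi(x/\sigma_{j_0})-\Phi(x/\sigma)|\le C/\sigma^2$, the second assertion follows from \eqref{Gj0}. \eop

When $\cF$ is bounded, let $D(\cF,\alpha)$ denote the variable $\max_{\cF}\log|\cdot|-\log|\bM|$, where $\bM$ has density proportional to $|\bM|^\alpha$ on $\cF$. It is zero if $\cF$ is a single point. Under $H_0$, the conditional law of $-\log W_n$ is that of $D(\cF,\alpha)$.

\begin{lemma}\label{laplace}
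Let $\cF_n$ be bounded sets of the above form with a fixed dimension $f\ge1$, the size of the matrices being arbitrary. If $\alpha_n\to\infty$, then $2\alpha_nD(\cF_n,\alpha_n)\td\chi_f^2$, and the first two moments converge.
\end{lemma}

\noindent\textit{Proof.} Choose affine coordinates $x\in\R^f$ in which $F_n=\max_{\cF_n}\log|\cdot|-\log|\cdot|$ has its minimum at $0$ and its Hessian there is the identity. Put $g_n(y)=\alpha_nF_n(y/\sqrt{\alpha_n})$, with the value $\infty$ outside the domain. By \eqref{sc1}, $g_n(y)\to|y|^2/2$ pointwise. Since $\omega(t)/t^2$ is decreasing, \eqref{sc1} also gives $g_n(y)\ge\omega(|y|)$ when $\alpha_n\ge1$. By dominated convergence,
\[
\int\varphi(g_n(y))e^{-g_n(y)}dy\to\int\varphi(|y|^2/2)e^{-|y|^2/2}dy
\]
for every continuous $\varphi$ of polynomial growth. Dividing by the case $\varphi=1$ proves the lemma. \eop

For decomposable graphs, the next lemma is a form of the classical beta product~\cite{Lau,Eri}.

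\begin{lemma}\label{split}
Let $I_1,\dots,I_k$ be a decomposition of $\cG$, and assume $H_0$. Let $\cF_i$ be the set of positive definite matrices indexed by $I_i$ that agree with $n\hS$ on the diagonal and on the edges within $I_i$. Let $f_i$ be its dimension, and let $\alpha_i=(n-q_i-2)/2$. Given $\hS$, the variable $-\log W_n$ is distributed as
\begin{equation}\label{rep}
\sum_{i=1}^kD(\cF_i,\alpha_i)+\xi,\qquad \xi=-\sum_{j=1}^{p-1}\sum_{l=1}^{d_j}\log B_{jl},
\end{equation}
where all terms are independent and $B_{jl}$ is beta$\big(\frac{n-j-1}2,\frac12\big)$. Moreover,
\begin{equation}\label{dprop}
0\le d_j\le p-q_{\max},\qquad d_j=p-j\ \text{ for }j\ge q_{\max},\qquad \sum_jd_j+\sum_if_i=f.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} The set $\cF$ consists of the positive definite matrices with prescribed diagonal and edge entries. We use induction on $k$, the case $k=1$ being trivial.

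Put $S=S_k$, $P=H_{k-1}\setminus S$ and $R=I_k\setminus S$, and let $b=\#P$ and $r=\#R$. No edge joins $P$ to $R$, and $\bM_{SS}$ is constant on $\cF$. So the free entries of $\bM$ form three disjoint groups: those of the principal submatrix $\bM_1$ on $H_{k-1}$, those of the principal submatrix $\bM_2$ on $I_k$, and the whole block $\bM_{PR}$. Let $\mathbf N_1$ and $\mathbf N_2$ be the Schur complements of $\bM_{SS}$ in $\bM_1$ and $\bM_2$, and substitute
\[
\bM_{PR}=\bM_{PS}\bM_{SS}^{-1}\bM_{SR}+\mathbf N_1^{1/2}\,\bZ\,\mathbf N_2^{1/2}.
\]
The Jacobian is $|\mathbf N_1|^{r/2}|\mathbf N_2|^{b/2}$. We have $\bM>0$ if and only if $\bM_1$, $\bM_2$ and $\bI-\bZ'\bZ$ are positive definite, and
\[
|\bM|=|\bM_1|\,|\bM_2|\,|\bI-\bZ'\bZ|\big/|\bM_{SS}|.
\]
Hence $\bM_1$, $\bM_2$ and $\bZ$ are independent, with densities proportional to $|\bM_1|^{\alpha+r/2}$, $|\bM_2|^{\alpha+b/2}$ and $|\bI-\bZ'\bZ|^\alpha$. Also, $|\bM|$ is maximized by maximizing the three factors separately. Note that $\alpha+b/2=\alpha_k$ and $\alpha+r/2=(n-\#H_{k-1}-2)/2$. The sets $I_1,\dots,I_{k-1}$ decompose the subgraph induced on $H_{k-1}$, so the induction hypothesis applies to $\bM_1$.

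Apply the same substitution to two disjoint cliques of sizes $b$ and $r$ with sample size $n-s_k$, which leaves $\alpha$ unchanged. It shows that $|\bI-\bZ'\bZ|$ has the null law of Wilks' statistic for these two blocks. By Theorem 11.2.4 in Muirhead~\cite{Mui}, this is the law of a product of independent beta$\big(\frac{n-p+a-1}2,\frac b2\big)$ variables, $1\le a\le r$. Comparing moments, it is also the law of a product of independent beta$\big(\frac{n-p+a+l-2}2,\frac12\big)$ variables, $1\le a\le r$, $1\le l\le b$. The number of pairs $(a,l)$ with $a+l=p+1-j$ is
\[
(p-j)_+-(p-r-j)_+-(q_k-j)_++(s_k-j)_+,
\]
which is the increase in \eqref{dj} when $I_k$ is added. This proves \eqref{rep} and $d_j\ge0$. The step adds $rb$ beta factors and $rb$ missing edges between $P$ and $R$, which proves the last identity in \eqref{dprop}.

The middle identity is immediate from \eqref{dj}. Finally, $s_1=0$ and $s_i\le\max_{l<i}q_l$, so the intervals $[s_i,q_i]$ cover $[0,q_{\max}]$. The sum in \eqref{dj} is therefore at least $(q_{\max}-j)_+$, and $d_j\le p-q_{\max}$. \eop

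The role of the third cumulant in the last lemma is the same as in Zhao~\cite{Zhao2}.

\begin{lemma}\label{beta}
If $k\ge2$, the variable $\xi$ in \eqref{rep} satisfies $\Var\xi\asymp\beta_2$, $E\widetilde\xi^4\le C$ and $\delta(\xi)\asymp\gamma_n$.
\end{lemma}

\noindent\textit{Proof.} If $B$ is beta$(m/2,1/2)$, Malmst\'en's integral for $\log\Gamma$ gives
\[
Ee^{-it\log B}=\exp\int_0^\infty(e^{itx}-1)\frac{e^{-mx/2}}{x(1+e^{-x/2})}\,dx.
\]
So the $l$th cumulant of $-\log B$ lies between $\frac12(l-1)!(2/m)^l$ and $(l-1)!(2/m)^l$. Its fourth central moment is at most $Cm^{-4}$, and hence its third absolute central moment is at most $Cm^{-3}$. Summing, the cumulants of $\xi$ satisfy $\kappa_l\asymp\beta_l$ for $2\le l\le5$. Since $\beta_4\le\beta_2^2$, the first two assertions follow. The Berry--Esseen inequality for independent summands gives $\delta(\xi)\le C\gamma_n$.

For the lower bound, let $\nu$ be the L\'evy measure of $\widetilde\xi$. It is carried by $(0,\infty)$, and $\int x^l\nu(dx)=\kappa_l/\kappa_2^{l/2}$ for $l\ge2$. The characteristic function of $\widetilde\xi$ has modulus at least $e^{-t^2/2}$ and argument $-\vartheta(t)$, where $\vartheta(t)=\int(tx-\sin tx)\,\nu(dx)$. We have $y^3/6-y^5/120\le y-\sin y\le y^3/6$ for $y\ge0$, and also $\beta_5\le\beta_2\beta_3$ and $\gamma_n\le1$. Hence there is a universal $t_0>0$ with $c\gamma_nt^3\le\vartheta(t)\le1$ on $[0,t_0]$. Consequently
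\[
-E\sin(t\widetilde\xi)\ge c\gamma_nt^3,\qquad0\le t\le t_0.
\]
Fix a smooth probability density $w$ with compact support in $(0,t_0)$, and let $g(x)=\int w(t)\sin(tx)dt$. Then $g$ is an odd Schwartz function, and
\[
c\gamma_n\le|Eg(\widetilde\xi)|=\Big|Eg(\widetilde\xi)-\int g\phi\Big|\le\delta(\xi)\int|g'|.
\]
This proves the lower bound. \eop

\section{Proofs of the main results}\label{proof}

\noindent\textit{Proof of Theorem~\ref{thm1}.}
If $n-p<18$, then \eqref{BE} holds for large $C$ because $\delta_n\le1$. Otherwise $\alpha\ge8$ and $\alpha\asymp n-p$. By \eqref{cond}, the conditional law of $\bA$ given $\hS$ is of the form \eqref{setting} with $\bK=\Sigma^{-1}/2$. Moreover,
\[
-2\log\Lambda_n=n\log|n\hS|+\frac{2n}{\alpha}X(\bA),
\]
so $T_n=\widetilde X$ under this law. Lemma~\ref{key} gives \eqref{BE}, since its constant does not depend on $\cF$ or $\bK$. \eop

\noindent\textit{Proof of Theorem~\ref{thm2}.}
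We condition on an arbitrary sequence of values of $\hS$, so that the conclusions are uniform in $\hS$. Every subsequence has a further subsequence on which one of the following cases holds. It suffices to find the limit in each of them.

\smallskip
\noindent\textit{Case 1: $f$ is fixed.} If $q_{\max}<p$, then \eqref{dprop} gives $p-q_{\max}=d_{q_{\max}}\le f$. In any event $n-p\ge n-q_{\max}-f\to\infty$. By Lemma~\ref{laplace}, the conditional law of $T_n$ converges to that of $(\chi_f^2-f)/\sqrt{2f}$.

\smallskip
\noindent\textit{Case 2: $f\to\infty$ and $n-p\to\infty$.} Then $\delta_n\to0$ by Theorem~\ref{thm1}.

\smallskip
\noindent\textit{Case 3: $f\to\infty$ and $v=n-p$ is fixed.} Then $p-q_{\max}\to\infty$, so the model is graphical with $k\ge2$, and we can use \eqref{rep}. By \eqref{dprop},
\[
\beta_2\ge\sum_{i=1}^{p-q_{\max}}\frac{i}{(v+i-1)^2}\to\infty.
\]
Since $\beta_3\le\beta_2$, we get $\gamma_n\to0$. Lemma~\ref{beta} gives $\Var\xi\to\infty$ and $\delta(\xi)\to0$.

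Write $D_i=D(\cF_i,\alpha_i)$, and note that $\min_i\alpha_i\to\infty$. Call $i$ \emph{large} if $\Var D_i\ge1$. The minimum of $f_i$ over the large indices, taken as $\infty$ if there are none, tends to infinity. Otherwise Lemma~\ref{laplace} would give $\Var D_i\to0$ along a sequence of large indices. By Lemma~\ref{key} with $\bK=\bI$, we have $\delta(D_i)\to0$ uniformly over the large indices.

Let $Y$ be the sum of the other $D_i$. By Lemma~\ref{key}, each of them satisfies $E(D_i-ED_i)^4\le C\Var D_i$. Pass to a subsequence on which $\Var Y$ is bounded or tends to infinity. In the first situation $Y-EY$ is negligible compared with $\sqrt{\Var\xi}$, and we discard it. In the second, $\delta(Y)\to0$ by Lyapunov's theorem.

We are left with a sum of independent variables $Y_l$ for which $\max_l\delta(Y_l)\to0$. For variables with mean $0$ and variance $1$, weak convergence to $N(0,1)$ implies convergence in the quadratic Wasserstein distance. So we can construct independent pairs $(Y_l,N_l)$, with $N_l$ standard normal, such that $\max_lE(\widetilde Y_l-N_l)^2\to0$. With $\tau_l^2=\Var Y_l$,
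\[
E\Big(\sum_l\tau_l(\widetilde Y_l-N_l)\Big)^2=o\Big(\sum_l\tau_l^2\Big).
\]
Since $\sum_l\tau_lN_l$ is normal, the conditional law of $T_n$ converges to $N(0,1)$. Hence $\delta_n\to0$.

\smallskip
If $f\to\infty$, only Cases 2 and 3 occur. If not, Case 1 occurs along a subsequence, and its limit is not normal. \eop

\noindent\textit{Proof of Theorem~\ref{thm3}.}
All $f_i$ are zero, and $k\ge2$ because $f\ge1$. By Lemma~\ref{split}, the conditional law of $-\log W_n$ is that of $\xi$, which does not depend on $\hS$. Thus $\hat\mu_n$ and $\hat\sigma_n$ are constants, and $\delta_n=\delta(\xi)\asymp\gamma_n$ by Lemma~\ref{beta}. The sufficiency of the two conditions follows from Theorem~\ref{thm2}.

Conversely, assume \eqref{clt}. Since $ET_n^4\le C$, the sequence $T_n$ is tight and each subsequential limit has mean $0$ and variance $1$. By the convergence of types theorem, each such limit is normal. Hence $T_n\td N(0,1)$, and $\gamma_n\to0$.

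H\"older's inequality and $\sum_jd_j=f$ give $\beta_2\le f^{1/3}\beta_3^{2/3}$, that is, $\gamma_n\ge f^{-1/2}$. So $f\to\infty$. By \eqref{dprop}, we also have $d_{p-1}=1$ and $d_j\le n-q_{\max}$. Therefore
\[
\beta_3\ge(n-p)^{-3}\ge(n-q_{\max})^{-3},\qquad \beta_2\le\frac{\pi^2}6(n-q_{\max}).
\]
It follows that $\gamma_n\ge c(n-q_{\max})^{-9/2}$, and $n-q_{\max}\to\infty$. \eop

\noindent\textit{Proof of Theorem~\ref{thm4}.}
Again we condition on an arbitrary sequence of values of $\hS$ and pass to subsequences. If $f$ is fixed, Case 1 in the proof of Theorem~\ref{thm2} shows that the conditional law of $Z_n$ converges to $\chi_f^2$. The limit is continuous, so the distribution functions converge uniformly. If $f\to\infty$, the quantity in the theorem is at most $\delta_n+\delta(\chi_f^2)$. This tends to zero by Theorem~\ref{thm2} and the classical central limit theorem. \eop

\end{document}
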